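# On the maximum number of equilibria of Nash–Cournot models with piecewise-linear concave costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many global equilibrium points a Nash–Cournot model can have when its $n\ge 2$ firms face decreasing affine prices and have concave costs with at most $m$ affine pieces. We show that the maximum equals the sum of the $\lfloor (n+3)/2\rfloor$ largest coefficients of $(1+t+\dots+t^{m-1})^n$ when $m=2$, when $n=2$, and for each fixed $m$ when $n$ is sufficiently large. As $n\to\infty$, the same formula holds up to a factor $1+o(1)$, uniformly in $m$. It follows that almost all of the $m^n$ cost subboxes can contain an equilibrium if $m=o(\sqrt n)$, while only a vanishing fraction can if $m/\sqrt n\to\infty$. The upper bounds for general $m$ come from an extension of a theorem of Erdős to products of chains.

**Keywords** Nonconvex Nash–Cournot model · Concave cost · Number of equilibria · Sperner theory · Entropy

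## 1 Introduction

A Cournot market with an affine price and affine costs has exactly one equilibrium point. Economies of scale make the costs concave and destroy uniqueness. Muu, Nguyen and Quy [11] studied the model with piecewise-linear concave costs and firm-dependent affine prices. They cut the strategy set into subboxes on which all costs are affine, proved that each subbox carries a single candidate, and searched the candidates for a global equilibrium. The method was extended to other concave costs in [12].

If $n$ firms have $m$ pieces each, this decomposition bounds the number of equilibria by $m^n$. We know of no better bound in the literature. Existence is covered by classical arguments [8,10,13,15]. Multiplicity has been studied for technology choice with free entry [6] and for integer outputs [16], and the maximum number of equilibria has been studied for finite games (see e.g. [7,9]). In games with strategic substitutes, equilibria are under mild conditions pairwise incomparable [14]. This does not settle our question, because the subboxes containing them can be comparable.

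In this paper we ask how many of the candidates can be global equilibria at the same time. Let $E(n,m)$ be the largest number of equilibria of a model with $n\ge2$ firms, decreasing affine prices and at most $m\ge 2$ pieces per cost function. Let $M(n,m)$ be the sum of the $\lfloor (n+3)/2\rfloor$ largest coefficients of $(1+t+\dots+t^{m-1})^n$. We prove that

$$E(n,m)=M(n,m)$$

if $m=2$, if $n=2$, or if $n\ge n_0(m)$. The threshold $n_0(m)$ is not explicit. We also prove that, as $n\to\infty$ and uniformly in $m$,

$$E(n,m)=(1+o(1))\,M(n,m)=(1+o(1))\,m^n\operatorname{erf}\sqrt{\frac{3n}{8(m^2-1)}} .$$

The value $M(n,m)$ is attained by identical firms facing a common price.

The upper bounds start from an economic fact: passing from one equilibrium to another, at most $(n+1)/2$ firms can move to a cheaper piece unless some firm moves to a dearer one. This leads to the problem of the largest subset of $\{0,\dots,m-1\}^n$ in which no two comparable vectors differ in $s$ or more coordinates, with $s$ close to $n/2$. For $m=2$ it was solved by Erdős [5] in his work on the Littlewood–Offord problem. The case $s=1$ is the theorem of de Bruijn, Tengbergen and Kruyswijk [2], and $s=n$ gives the weak antichains discussed in [4]. The opposite restriction, that comparable vectors differ in many coordinates, is treated in [3]. For $m\ge3$ and $s$ near $n/2$ we have found no earlier result. The usual bounds for families without long chains do not suffice, since one coordinate may increase several times along a chain.

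Section 2 describes the model and derives the restriction on its equilibria. Section 3 constructs the extremal markets and settles the cases $m=2$ and $n=2$. Section 4 proves the exact formula for fixed $m$, and Section 5 the uniform asymptotic formula. The last section contains some numerical values and comments.

## 2 The model and the types of its equilibria

We use the model of [11]. There are $n\ge2$ firms. Firm $i$ chooses an output $x_i\in U_i:=[\eta^i_0,\eta^i_{n_i}]$, where $0\le\eta_0^i<\eta_1^i<\dots<\eta^i_{n_i}$, and earns

$$f_i(x)=x_i\big(\alpha_i-\beta_i\sigma(x)\big)-h_i(x_i),\qquad \sigma(x):=\sum_{j=1}^n x_j,\qquad \beta_i>0. \tag{2.1}$$

The cost $h_i$ is continuous and has $n_i$ affine pieces:

$$h_i(y)=a^i_ty+b^i_t\ \text{ on }[\eta^i_t,\eta^i_{t+1}],\qquad \alpha_i>a^i_0>\dots>a^i_{n_i-1}>0,\quad b^i_0\ge0. \tag{2.2}$$

An *equilibrium* is a point $x\in U:=U_1\times\dots\times U_n$ at which every $x_i$ maximizes the profit of firm $i$ over all of $U_i$. It is *strict* if all these maximizers are unique. The *subbox of type* $k=(k_1,\dots,k_n)$, $0\le k_i<n_i$, is $\prod_i[\eta^i_{k_i},\eta^i_{k_i+1}]$. We put $c^i_t:=(\alpha_i-a^i_t)/\beta_i$ and write $|k|$ for the sum of the coordinates of a vector $k$.

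**Lemma 2.1** *Let $x$ be an equilibrium.*

(i) *The point $x$ lies in exactly one subbox. If $k=k(x)$ is its type, then $x_i$ is the projection of $c^i_{k_i}-\sigma(x)$ onto $U_i$.*

(ii) *If $y$ is an equilibrium and $y_i>x_i$, then $y_i-x_i\ge\sigma(y)-\sigma(x)$. The inequality is strict if $x$ is strict.*

*Proof* (i) At an interior breakpoint of $h_i$, the right derivative of the profit of firm $i$ exceeds its left derivative. Such a point is not a maximizer, so the type is unique. The derivative of the profit at $x_i$ is $\beta_i(c^i_{k_i}-\sigma(x)-x_i)$, and the first-order condition on $U_i$ gives the claim.

(ii) Let $A=\sigma(x)-x_i$ and $B=\sigma(y)-y_i$. The output $x_i$ is at least as good as $y_i$ against $A$, and $y_i$ is at least as good as $x_i$ against $B$. Adding these two inequalities gives $\beta_i(y_i-x_i)(B-A)\le0$. Hence $B\le A$, and $B<A$ if $x$ is strict. □

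**Proposition 2.1** *Let $x\ne y$ be equilibria with $k(x)\le k(y)$ coordinatewise, and let $r$ be the number of coordinates in which the two types differ. Then $1\le r\le (n+1)/2$. If $x$ is strict, then $r\le n/2$.*

*Proof* Put $\Delta=\sigma(y)-\sigma(x)$. Call firm $i$ *switching* if $k_i(x)<k_i(y)$. A switching firm has $y_i>x_i$. For any other firm, Lemma 2.1(i) shows that $y_i-x_i$ lies between $0$ and $-\Delta$.

If $\Delta\le0$, then $y\ge x$, which forces $y=x$. So $\Delta>0$, and therefore $r\ge1$. By Lemma 2.1(ii),

$$\Delta=\sum_i(y_i-x_i)\ge r\Delta-(n-r)\Delta .$$

Thus $2r\le n+1$, with strict inequality if $x$ is strict. □

The bound $r\ge1$ recovers the fact, proved in [11], that a subbox contains at most one equilibrium.

From now on let $n_i\le m$ for all $i$, where $m\ge2$, and put $d:=m-1$ and $V:=\{0,\dots,d\}^n$. For $k,l\in V$ write $k\prec_s l$ if $k\le l$ and $k,l$ differ in at least $s$ coordinates. This relation is transitive. A set $F\subset V$ is *$s$-free* if it contains no pair $k\prec_s l$. Let

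$$s_n:=\lfloor (n+3)/2\rfloor,\qquad s_n^\circ:=\lfloor n/2\rfloor+1 .$$

By Proposition 2.1, *distinct equilibria have distinct types, these types form an $s_n$-free set, and the types of the strict equilibria form an $s_n^\circ$-free set.*

**Remark 2.1** The number of equilibria is at least one. Indeed, a unilateral deviation of firm $i$ changes $f_i/\beta_i$ by the same amount as it changes

$$\sum_i\frac{\alpha_ix_i-h_i(x_i)}{\beta_i}-\sum_ix_i^2-\sum_{i<j}x_ix_j ,$$

so any maximizer of this function on $U$ is an equilibrium. This is the potential argument of [10,15]. In particular, instances without an equilibrium, as reported in Table 2 of [11], cannot occur under (2.1)–(2.2).

## 3 Models with many equilibria

The extremal markets are very simple: the $j$th unit of output costs $m+1-j$, and all firms face the same price.

**Proposition 3.1** *Let $1\le n_i\le m$ and $\kappa\ge0$. Consider the model with*

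$$U_i=[0,n_i],\qquad h_i(y)=\min_{0\le t<n_i}\Big\{(m-t)y+\frac{t(t+1)}2\Big\},\qquad \alpha_i=m+\kappa+\frac{n+1}2,\qquad\beta_i=1 .$$

*Every subbox whose type satisfies $\big||k|-\kappa\big|\le (n+1)/4$ contains an equilibrium. This equilibrium is strict if the inequality is strict.*

*Proof* The breakpoints are the integers, and (2.2) holds. Put

$$\zeta=\frac12+\frac{\kappa-|k|}{n+1}\in\Big[\frac14,\frac34\Big],\qquad x_i=k_i+\zeta .$$

Then $x$ has type $k$, and the price at $x$ is $m+\zeta$. If firm $i$ deviates to $y$, its profit is $\max_t g_t(y)$, where, with $e=t-k_i$,

$$g_t(y)=y(2x_i+e-y)-\frac{t(t+1)}2 .$$

The function $g_t$ has the unique maximizer $x_i+e/2$ on $\mathbb R$. For $e=0$ this is $x_i$, and the maximum is $f_i(x)$. For any integer $e$,

$$\max_{\mathbb R} g_t-f_i(x)=e\Big(\zeta-\frac12\Big)-\frac{e^2}4\le\frac{|e|-e^2}4\le0 .$$

The first inequality is strict if $e\neq0$ and $|\zeta-1/2|<1/4$. □

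Let $L_j:=\{k\in V:|k|=j\}$ be the $j$th *level*. The numbers $|L_j|$ are the coefficients of $(1+t+\dots+t^d)^n$. They are unimodal and symmetric about $nd/2$ (see [2]). For $1\le s\le n$, the sum $M_s(n,m)$ of the $s$ largest of them is therefore the total size of the *middle levels*

$$L_{j_0},\dots,L_{j_0+s-1},\qquad j_0:=\lfloor (nd-s)/2\rfloor+1. \tag{3.1}$$

Thus $M(n,m)=M_{s_n}(n,m)$. We have $(s_n-1)/2\le(n+1)/4$ and $(s_n^\circ-1)/2<(n+1)/4$. Taking $n_i=m$ and $\kappa=j_0+(s-1)/2$ in Proposition 3.1, we obtain

$$E(n,m)\ge M(n,m),\qquad E^\circ(n,m)\ge M_{s_n^\circ}(n,m), \tag{3.2}$$

where $E^\circ(n,m)$ is the largest number of strict equilibria.

We recall the theorem of Erdős [5]: *a family of subsets of an $N$-element set with no pair $A\subset B$, $|B\setminus A|\ge s$, has at most as many members as the sum of the $s$ largest binomial coefficients $\binom Nj$.* Here and below, all the coefficients are summed if there are fewer than $s$.

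**Theorem 3.1** (i) *Among the models in which $n_c$ firms have two pieces and the other $n-n_c$ firms have affine costs, the largest number of equilibria is the sum of the $s_n$ largest coefficients $\binom{n_c}j$. For strict equilibria the same holds with $s_n^\circ$. In particular $E(n,2)=M(n,2)$, and all $2^{n_c}$ subboxes can contain an equilibrium if and only if $n_c\le(n+1)/2$.*

(ii) *For every $m\ge2$, $E(2,m)=M(2,m)=2m-1$.*

*Proof* (i) Types are subsets of the $n_c$ firms, so the upper bounds follow from Proposition 2.1 and the theorem of Erdős. They are attained in Proposition 3.1 when $\kappa$ is the midpoint of the corresponding consecutive levels. All levels are counted precisely when $n_c+1\le s_n$.

(ii) Since $s_2=2$, each of the $2m-1$ lines parallel to $(1,1)$ that meet $V$ contains at most one equilibrium type. The reverse inequality is (3.2). □

**Example 3.1** Let $n=2$, $U_i=[0,2]$, $h_i(y)=\min\{2y,y+1\}$, and let the price be $4-\sigma$. The equilibria are $(\frac23,\frac23)$, $(\frac43,\frac13)$ and $(\frac13,\frac43)$, and all are strict. No duopoly of the form (2.1)–(2.2) with two pieces per firm has four equilibria.

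## 4 The exact maximum for a fixed number of pieces

In this section $m$ is fixed. We shall partition $V$ into $\prec_s$-chains, each passing through the middle levels. For this we match $L_j$ into $L_{j+s}$ by raising $s$ distinct coordinates by one. Hall's condition for such a matching will be reduced to an entropy inequality.

For an integer $\ell\ge1$ let

$$Z_\ell(\lambda):=\sum_{t=0}^{\ell-1}e^{\lambda(t-(\ell-1)/2)}=\frac{\sinh(\ell\lambda/2)}{\sinh(\lambda/2)},\qquad \mu:=(\log Z_m)' .$$

Each $Z_\ell$ is even and nondecreasing on $[0,\infty)$. The probability vector $G_\lambda$ on $\{0,\dots,d\}$ proportional to $e^{\lambda t}$ has mean $d/2+\mu(\lambda)$. The function $\mu$ is odd and increases strictly from $-d/2$ to $d/2$. Define $\lambda_*>0$ by $\mu(\lambda_*)=1/4$, and put $G^\pm:=G_{\pm\lambda_*}$. The product formula for $\sinh$ gives

$$\frac{\mu(\lambda)}\lambda=\sum_{j\ge1,\ m\nmid j}\frac{2m^2}{4\pi^2j^2+m^2\lambda^2}, \tag{4.1}$$

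so $\mu(\lambda)/\lambda$ is strictly decreasing for $\lambda>0$.

**Lemma 4.1** *Let $\lambda>0$ and $\varepsilon:=\min\{2\lambda,\ \lambda/(2\mu(\lambda))\}$. For $0\le t\le d$ put*

$$r_t:=e^{\lambda t},\qquad q_t:=r_t\exp\Big(\frac\lambda2+\varepsilon\Big(\frac d2-\frac14-t\Big)\Big),$$

*and let $R_t=r_0+\dots+r_t$ and $Q_t=q_0+\dots+q_t$. Then*

(i) *$Q_{\ell-1}<R_\ell$ for $1\le\ell\le d$;*

(ii) *$Q_d=R_d$ if $\lambda\le\lambda_*$, and $Q_d<R_d$ if $\lambda>\lambda_*$.*

*Proof* Put $\nu=\lambda-\varepsilon$, so that $|\nu|\le\lambda$. Summing the geometric progressions, we get

$$\log\frac{R_\ell}{Q_{\ell-1}}=\log\frac{Z_{\ell+1}(\lambda)}{Z_\ell(\nu)}-\frac\varepsilon2\Big(m-\ell-\frac12\Big),\qquad \log\frac{R_d}{Q_d}=\log\frac{Z_m(\lambda)}{Z_m(\nu)}-\frac{\lambda+\nu}4. \tag{4.2}$$

(i) Put $w=\lambda/2$ and $\rho=\ell+1/2$. Since $Z_\ell(\nu)\le Z_\ell(\lambda)$ and $\coth$ is convex on $(0,\infty)$,

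$$\log\frac{Z_{\ell+1}(\lambda)}{Z_\ell(\nu)}\ge\int_\ell^{\ell+1}w\coth(wx)\,dx\ge w\coth(w\rho).$$

Also $\varepsilon/2\le w/(2\mu(\lambda))$. So it suffices to prove

$$2\mu(\lambda)>(m-\rho)\tanh(w\rho). \tag{4.3}$$

We have $2\mu(\lambda)=m\coth(mw)-\coth w$. For $j\ge2$, the inequality $(j-1)\sinh w\le\sinh((j-1)w)$ gives

$$j\coth(jw)-(j-1)\coth((j-1)w)=\coth(jw)-\frac{(j-1)\sinh w}{\sinh((j-1)w)\sinh(jw)}\ge\tanh\frac{jw}2 .$$

As $\tanh$ is increasing and concave on $[0,\infty)$, the last term is at least $\min\{1,j/(2\rho)\}\tanh(w\rho)$. We sum over $j=2,\dots,m$. Since $2\rho$ is an integer and $2\rho\ge3$,

$$\frac{2\mu(\lambda)}{\tanh(w\rho)}\ge m-1-\sum_{j=2}^{2\rho}\Big(1-\frac j{2\rho}\Big)=m-1-(\rho-1)\frac{2\rho-1}{2\rho}>m-\rho .$$

This is (4.3).

(ii) If $\lambda\le\lambda_*$, then $\nu=-\lambda$, and (4.2) gives $Q_d=R_d$. If $\lambda>\lambda_*$, then $\varepsilon=\lambda/(2\mu(\lambda))$ and $|\nu|<\lambda$. By (4.1),

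$$\log\frac{Z_m(\lambda)}{Z_m(\nu)}=\int_{|\nu|}^\lambda\mu(x)\,dx>\frac{\mu(\lambda)}\lambda\cdot\frac{\lambda^2-\nu^2}2=\frac{\lambda+\nu}4 .\qquad\square$$

Let $P$ be a probability vector on $\{0,\dots,d\}$, with mean $\bar P$ and entropy $H(P)=-\sum_tP_t\log P_t$. A *shift* of $P$ is a vector $u=(u_0,\dots,u_{d-1})$ with $0\le u_t\le P_t$. Moving the mass $u_t$ from $t$ to $t+1$ produces the probability vector

$$P^u_t:=P_t-u_t+u_{t-1}\qquad(u_{-1}=u_d=0),$$

whose mean is $\bar P+|u|$.

**Lemma 4.2** (i) *If $\bar P\le d/2-1/4$ and $P\ne G^-$, then $P$ has a shift $u$ with $|u|=1/2$ and $H(P^u)>H(P)$.*

(ii) *$G^+=(G^-)^{u}$ for a shift $u$ with $0<u_t<G^-_t$ for all $t<d$.*

*Proof* Fix $\lambda>0$ and use the notation of Lemma 4.1, with $Q_{-1}=R_{-1}=0$. Put

$$\phi_t:=\max\{Q_t-R_t,0\},\qquad q'_t:=q_t-\phi_t+\phi_{t-1}.$$

By Lemma 4.1, $0\le\phi_t<q_t$ and $\phi_d=0$. We claim that $q_t'\le r_t$. If $Q_{t-1}\ge R_{t-1}$, this follows from $\phi_t\ge Q_t-R_t$. Otherwise $\phi_{t-1}=0$, and $q_j<r_j$ for some $j<t$. Since $q_t/r_t$ is decreasing, we then have $q'_t\le q_t<r_t$.

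If $\lambda\le\lambda_*$, then $q$ is proportional to $G_{-\lambda}$, and $q_t/r_t$ decreases strictly with $Q_d=R_d$. Hence $\phi_t=Q_t-R_t>0$ for $t<d$, and $q'=r$. For $\lambda=\lambda_*$, dividing by $R_d$ gives (ii).

Now let $P$ be as in (i), and take $u_t=P_t\phi_t/q_t$. The ratio $P^u_t/q'_t$ is the average of $P_t/q_t$ and $P_{t-1}/q_{t-1}$ with weights proportional to $q_t-\phi_t$ and $\phi_{t-1}$. Convexity of $x\log x$, that is, the log-sum inequality [1], yields

$$\sum_tP^u_t\log\frac{P^u_t}{r_t}\le\sum_tP^u_t\log\frac{P^u_t}{q'_t}\le\sum_tP_t\log\frac{P_t}{q_t}. \tag{4.4}$$

Substituting the definitions of $r_t$ and $q_t$, we obtain

$$H(P^u)+\lambda|u|\ge H(P)+\frac\lambda2+\varepsilon\Big(\frac d2-\frac14-\bar P\Big). \tag{4.5}$$

We deduce that for every $\lambda>0$ some shift $u$ satisfies

$$H(P^u)+\lambda|u|>H(P)+\frac\lambda2. \tag{4.6}$$

If $\lambda>\lambda_*$, all the inequalities of Lemma 4.1 are strict. The argument above then applies to $(1+\delta)q$ for a small $\delta>0$, and this adds $\log(1+\delta)$ to the right side of (4.5).

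If $\lambda\le\lambda_*$, both weights are positive for $1\le t\le d$. Equality in (4.4) then forces $P_t/q_t$ to be constant, so that $P=G_{-\lambda}$. Failure of (4.6) would also require $\bar P=d/2-1/4$, hence $\lambda=\lambda_*$ and $P=G^-$. This case is excluded, so (4.6) holds.

Finally, let $g(\theta):=\max\{H(P^u):|u|=\theta\}$ for $0\le\theta\le1-P_d$. This function is strictly concave, because $H$ is strictly concave and $P^u$ determines $|u|$. The point $1/2$ is interior to its domain, since $P_d\le\bar P/d<1/2$. Suppose that $g(1/2)\le g(0)=H(P)$. Then $g$ has a negative supergradient $-\lambda$ at $1/2$, and every shift satisfies

$$H(P^u)+\lambda|u|\le g(1/2)+\frac\lambda2\le H(P)+\frac\lambda2 .$$

This contradicts (4.6). □

**Lemma 4.3** *Let $s=s(n)$ satisfy $s/n\to1/2$. For all sufficiently large $n$ and all $j\ge0$ with $2j+s\le nd$, there is an injection $L_j\to L_{j+s}$, $k\mapsto l$, such that $l-k\in\{0,1\}^n$.*

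*Proof* Join $k\in L_j$ to $l\in L_{j+s}$ when $l-k\in\{0,1\}^n$, and let $N(\cdot)$ denote neighbourhoods in this bipartite graph. Suppose that the lemma fails for infinitely many $n$, with $j=j(n)$.

By Hall's theorem, the maximum of $|X|-|N(X)|$ over $X\subset L_j$ is positive. This set function is supermodular, so the union $X$ of all its maximizers is a maximizer. This $X$ is invariant under permutations of the coordinates, and so is $Y:=L_{j+s}\setminus N(X)$. No edge joins $X$ to $Y$. Since $|L_j|\le|L_{j+s}|$,

$$|N(X)|<|X|,\qquad |N(Y)|\le|L_j|-|X|<|L_{j+s}|-|N(X)|=|Y|. \tag{4.7}$$

An orbit of the permutation group is described by the vector $P$ of relative frequencies of the values $0,\dots,d$. There are at most $(n+1)^m$ orbits, and the one described by $P$ has $\exp(nH(P)+O(\log n))$ elements (see [1]). Let $P_{(n)}$ and $P'_{(n)}$ describe a largest orbit in $X$ and in $Y$. Along a subsequence they converge to vectors $P$ and $P'$ with

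$$\bar P\le d/2-1/4,\qquad \bar P'=\bar P+1/2 .$$

Suppose that $P\ne G^-$, and take $u$ from Lemma 4.2(i). There are shifts $u_{(n)}\to u$ of $P_{(n)}$ such that $nu_{(n)}$ is an integer vector with sum $s$. To get them, round $nu$ down, truncate it at $nP_{(n)}$, and correct the sum by $o(n)$ units. There is room for the correction because $1-P_d>1/2$. The invariant set $N(X)$ contains the whole orbit of the shifted frequency vector. Hence, for large $n$,

$$|N(X)|\ge\exp\big(nH(P^u)-o(n)\big)>\exp\big(nH(P)+o(n)\big)\ge|X|,$$

contrary to (4.7). So $P=G^-$, and $\bar P'=d/2+1/4$. The same argument, applied to $Y$ after the reflection $t\mapsto d-t$, gives $P'=G^+$.

Now consider the numbers $\sum_{v\le t}(P_{(n),v}-P'_{(n),v})$, $t<d$. They are multiples of $1/n$, and they converge to the coordinates of the shift in Lemma 4.2(ii). The inequalities there are strict, so for large $n$ these numbers form a shift that carries $P_{(n)}$ to $P'_{(n)}$. This gives an edge between $X$ and $Y$, a contradiction. □

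**Theorem 4.1** *Fix $m\ge2$ and let $s=s(n)$ satisfy $s/n\to1/2$. For all sufficiently large $n$, the largest $s$-free subset of $\{0,\dots,m-1\}^n$ has exactly $M_s(n,m)$ elements.*

*Proof* The union of the middle levels (3.1) is $s$-free, since $k\prec_sl$ implies $|l|-|k|\ge s$.

If $j<j_0$, then $2j+s\le nd$, and Lemma 4.3 injects $L_j$ into $L_{j+s}$. If $j\ge j_0+s$, then $2(nd-j)+s\le nd$, and the reflected lemma injects $L_j$ into $L_{j-s}$. Iterating these injections takes every point of $V$ to a point of the middle levels. The points taken to a given point form a $\prec_s$-chain. Thus $V$ is partitioned into $M_s(n,m)$ chains, each of which meets an $s$-free set at most once. □

Proposition 2.1, the bounds (3.2) and Theorem 4.1 give our main result.

**Theorem 4.2** *For every $m\ge2$ there is $n_0(m)$ such that, for all $n\ge n_0(m)$,*

$$E(n,m)=M(n,m),\qquad E^\circ(n,m)=M_{s_n^\circ}(n,m).$$

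**Remark 4.1** The ratio $1/2$ supplied by the market is the largest for which Theorem 4.1 can hold for every $m$. Suppose that $s\le n$ and $s/n\to\theta>d/(2d-1)$. Then $j_0+s\le(s-1)d$ for large $n$, so $L_{j_0+s}$ contains a vector with fewer than $s$ nonzero coordinates. Adding this vector to the middle levels leaves them $s$-free. The bound $d/(2d-1)$ tends to $1/2$ as $m\to\infty$.

## 5 An arbitrary number of pieces

We now let $m$ depend on $n$ in any way. Let $K$ be uniformly distributed on $V$, and let $\Phi$ be the standard normal distribution function. Put

$$\xi_i:=2K_i-d,\qquad \omega(z):=2\Phi(z)-1=\operatorname{erf}(z/\sqrt2),\qquad z_{n,m}:=\sqrt{\frac{3n}{4(m^2-1)}} .$$

The $\xi_i$ are independent, with mean $0$ and variance $(m^2-1)/3$.

**Lemma 5.1** *Fix $\theta\in(1/2,3/5]$. There are $m_0,C,c>0$, depending only on $\theta$, such that for $m\ge m_0$ every $s_n$-free set $F\subset V$ satisfies*

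$$\frac{|F|}{m^n}\le\mathbb E(1-\Lambda)_++\frac{Cn\,e^{-cn}}m,\qquad\text{where }\ \Lambda:=\prod_{i=1}^n(1+\gamma\xi_i),\quad\gamma:=\frac{6\theta}{m^2-1}.$$

*Proof* Choose an integer $J\ge4$ with $\theta-4/J>1/2$, and let $m\ge m_0:=J$. Put $\chi(t)=\gamma(t+1)(d-t)$. On $\{0,\dots,d\}$ this function takes values in $[0,1]$ and has average $\theta$. Moreover,

$$\chi(-1)=\chi(d)=0,\qquad\chi(t)-\chi(t-1)=\gamma(d-2t),\qquad\gamma d\le4/m. \tag{5.1}$$

Let $T_1,\dots,T_n$ be independent, uniform on $[0,1]$, and independent of $K$. Let $B_i$ be the indicator of $T_i<\chi(K_i)$. By (5.1), $K':=K+B$ lies in $V$, and its law has density $\Lambda$ with respect to the law of $K$.

Let $D:=\{k\in V:k\le l\text{ for some }l\in F\}$. Clearly $K'\in D$ implies $K\in D$. If $K\in F$ and $|B|\ge s_n$, then $K'\notin D$, because $K'\le l\in F$ would give $K\prec_{s_n}l$. Therefore

$$\Pr(K\in F,\ |B|\ge s_n)\le\Pr(K\in D)-\Pr(K'\in D)\le\mathbb E(1-\Lambda)_+. \tag{5.2}$$

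It remains to treat the event $|B|<s_n$. Split $\{0,\dots,d\}$ into $J$ intervals with $\lfloor m/J\rfloor$ or $\lceil m/J\rceil$ elements each. This splits $V$ into $J^n$ blocks. Since $s_n\le n$, a line parallel to $(1,\dots,1)$ contains at most one point of $F$. Every such line that meets a block passes through a point of the block with some coordinate at its least value. So $F$ occupies a fraction at most $n/\lfloor m/J\rfloor\le2Jn/m$ of each block.

Let $\tilde\chi(t)$ be the minimum of $\chi$ on the interval containing $t$. By (5.1), $\tilde\chi\ge\chi-4/J$. Let $\tilde B_i\le B_i$ be the indicator of $T_i<\tilde\chi(K_i)$. Given the block containing $K$, the vectors $\tilde B$ and $K$ are independent. Hence

$$\Pr(K\in F,\ |B|<s_n)\le\Pr(K\in F,\ |\tilde B|<s_n)\le\frac{2Jn}m\Pr(|\tilde B|<s_n).$$

The variable $|\tilde B|$ is binomial with success probability at least $\theta-4/J>1/2$. By Hoeffding's inequality, the last probability is $O(e^{-cn})$. Together with (5.2), this proves the lemma. □

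**Theorem 5.1** *As $n\to\infty$, uniformly in $m\ge2$,*

$$E(n,m)=(1+o(1))\,M(n,m)=(1+o(1))\,\omega(z_{n,m})\,m^n .$$

*Proof* It suffices to consider sequences $(n,m)$ with $n\to\infty$ along which $z:=z_{n,m}$ tends to a limit $z_\infty\in[0,\infty]$. By (3.2), we need a lower bound for $M(n,m)$ and an upper bound for $E(n,m)$. The central limit theorem applies to $\sum_i\xi_i$ along any such sequence, since each $|\xi_i|$ is at most $\sqrt3$ times its standard deviation.

*Lower bound.* The standard deviation of $|K|$ is $v=n/(4z)$, so $s_n=(1+o(1))\,2zv$. If $z_\infty>0$, the central limit theorem gives $M(n,m)/m^n\to\omega(z_\infty)$, with $\omega(\infty)=1$.

If $z_\infty=0$, fix $\delta>0$ and put $s'=\lceil2\delta v\rceil$. Eventually $s'\ge s_n$. The $s_n$ largest levels hold at least the fraction $s_n/s'$ of the points of any $s'$ levels. Hence

$$\frac{M(n,m)}{m^n}\ge(1+o(1))\,\frac z\delta\,\omega(\delta).$$

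Letting $\delta\to0$, we get $M(n,m)\ge(1+o(1))\,\omega(z)\,m^n$ in this case too.

*Upper bound.* If $z_\infty=\infty$, the bound $E(n,m)\le m^n$ suffices. Otherwise $m\to\infty$, and we apply Lemma 5.1 with a fixed $\theta$. Its error term is $o(\omega(z))$, since $z$ is bounded and $z\ge\sqrt{3n}/(2m)$. The sum $\gamma\sum_i\xi_i$ has standard deviation $\tau:=4\theta z$. We claim that

$$\mathbb E(1-\Lambda)_+=(1+o(1))\,\omega(\tau/2). \tag{5.3}$$

Suppose first that $z_\infty>0$, and let $\tau_\infty=4\theta z_\infty$. As $|\gamma\xi_i|\le4/m\to0$, a second-order expansion shows that $\log\Lambda$ converges in law to a normal variable $W$ with mean $-\tau_\infty^2/2$ and variance $\tau_\infty^2$. Since $\mathbb E(1-e^W)_+=\omega(\tau_\infty/2)$, we obtain (5.3).

Suppose next that $z_\infty=0$. By orthogonality,

$$\mathbb E\Big(\Lambda-1-\gamma\sum_i\xi_i\Big)^2=\Big(1+\frac{\tau^2}n\Big)^n-1-\tau^2=O(\tau^4).$$

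The normalized sums have variance one and so are uniformly integrable. The central limit theorem therefore gives $\mathbb E(1-\Lambda)_+=(1+o(1))\,\tau/\sqrt{2\pi}$, which is again (5.3).

By concavity, $\omega(\tau/2)=\omega(2\theta z)\le2\theta\,\omega(z)$. Thus $\limsup E(n,m)/(\omega(z)m^n)\le2\theta$, and we let $\theta\downarrow1/2$. □

**Corollary 5.1** *Let $n\to\infty$. If $m=o(\sqrt n)$, then $E(n,m)=(1-o(1))\,m^n$. If $m/\sqrt n\to\infty$, then*

$$E(n,m)=(1+o(1))\sqrt{\frac{3n}{2\pi}}\;m^{n-1}.$$

## 6 Numerical values and comments

Table 1 lists the values given by Theorem 3.1 when every firm has two pieces.

**Table 1** Largest numbers of equilibria for $m=2$

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|---|---|---|
| Subboxes | 4 | 8 | 16 | 32 | 64 | 128 | 256 | 1024 |
| Equilibria | 3 | 7 | 14 | 30 | 56 | 119 | 238 | 957 |
| Strict equilibria | 3 | 6 | 14 | 25 | 56 | 112 | 238 | 957 |

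For even $n$ the equilibria constructed for (3.2) are strict and interior to their subboxes, so they survive small perturbations of the data. Taking $\kappa=nd/2$ in Proposition 3.1 and applying Hoeffding's inequality, we find a market with at least $\big(1-2e^{-n/(8d^2)}\big)m^n$ strict equilibria. So for fixed $m$, a method that lists all equilibria cannot, in the worst case, discard more than an exponentially small fraction of the subboxes of [11].

Two questions remain open. Our proof of Theorem 4.2 uses compactness and gives no value for $n_0(m)$. We also do not know whether $E(n,m)=M(n,m)$ for all $n,m\ge2$. Proposition 2.1 alone cannot decide this. For $n=3$ and $m=4$, the $37$ vectors with a zero coordinate form an $s_3$-free set, whereas $M(3,4)=34$.
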